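# The Optimal Approximation Factor for Submodular Adversarial Causal Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Adversarial Causal Bayesian Optimization (ACBO), the set of interventions can be exponentially large. For monotone submodular rewards, Sussex et al. (2024) give an efficient algorithm that earns a fraction $\max\{1-c,\,1/(1+C)\}$ of the optimum. Here $c$ is the average curvature of the rewards over the rounds and $C$ is their worst-case curvature. We determine the best possible factor for every pair $(c,C)$. The known factor is optimal exactly when $c=C$. When $0<c<C$, the optimum is the value of an explicit three-variable minimax problem, and it lies strictly between the known factor and the offline factor $1/(1+c)$. If agents may stay idle, the optimum is $\max\{1-c/(e-1),\,1-C/e\}$. Exceeding either threshold requires exponentially many reward evaluations, and it is impossible in polynomial time for a fully known mechanism unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. We match both thresholds with an algorithm that knows neither the mechanisms nor the curvatures.

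## 1 Introduction

How much reward must a learner give up in order to run in polynomial time? The question arises in ACBO whenever many interventions are chosen at once. In the shared mobility system (SMS) of Sussex et al. (2024), each truck delivers bikes to one depot, while weather and demand change from day to day. Keeping a weight for every joint allocation is infeasible. Their distributed algorithm D-CBO-MW therefore gives each truck its own multiplicative weights (MW) learner.

Their Theorem 2, which builds on Sessa et al. (2021), shows that up to a regret term D-CBO-MW earns the fraction
$$\alpha_{\rm D}(c,C)=\max\Big\{1-c,\ \frac1{1+C}\Big\}$$
of the best fixed intervention's reward. One might hope to remove $C$ from this expression. The benchmark depends only on the sum of the reward functions, and that sum has curvature $c$. Offline, local search on the sum achieves $1/(1+c)$. Online, $1-c/e$ is achievable if rewards can also be evaluated at infeasible allocations (Harvey et al., 2020).

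In this work, we show that neither factor is achievable in ACBO when $c<C$, and we find what is. Let $\kappa=1-1/e$ and $\xi(s)=s-1+e^{-s}$. For $0<c\le C\le1$ define
$$V(g,u,s)=(1-s)\frac gc+s(1-g)-u\,\xi(s),$$
$$\mathcal P=\{(g,u)\in\mathbb R_+^2:\ g+\kappa u\le c,\ \ (1+C)g+u\le C\}.$$
The optimal factor is
$$\boxed{\ \alpha^\star(c,C)=\min_{(g,u)\in\mathcal P}\ \max_{s\in[0,1]}V(g,u,s).\ }\tag{1}$$
If every agent may stay idle, it is the same expression restricted to $g=0$:
$$\alpha^\circ(c,C)=\max\Big\{1-\frac c{e-1},\ 1-\frac Ce\Big\}.\tag{2}$$
We set both factors to $1$ when $c=0$. The table gives rounded values for $C=1$.

| | $c=0.25$ | $c=0.5$ | $c=0.75$ |
|---|---|---|---|
| D-CBO-MW, $\alpha_{\rm D}$ | 0.750 | 0.500 | 0.500 |
| **Optimal, $\alpha^\star$** | **0.776** | **0.601** | **0.538** |
| Offline, $1/(1+c)$ | 0.800 | 0.667 | 0.571 |
| **Optimal with idling, $\alpha^\circ$** | **0.855** | **0.709** | **0.632** |
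| Offline with idling, $1-c/e$ | 0.908 | 0.816 | 0.724 |

## 2 Background and Problem Statement

We use the submodular setting of Sussex et al. (2024, Appendix B) and write $[m]=\{1,\dots,m\}$.

**Interventions.** The action coordinates are split into $m$ blocks, one per agent. Agent $i$ has a set $\mathcal A_i\subset[0,1]^n$ of at most $K$ options, all supported on its block. In the SMS these are one-hot vectors. The feasible actions form the set $\mathcal A=\{\sum_ia_i:a_i\in\mathcal A_i\}$, and we write $a_{-i}=a-a_i$.

In the *general regime* the sets $\mathcal A_i$ are arbitrary. In the *idle regime* $0\in\mathcal A_i$ for all $i$. The symbol $\alpha$ means $\alpha^\star$ in the first regime and $\alpha^\circ$ in the second.

**Problem statement.** In round $t\le T$ the learner selects $a_t\in\mathcal A$. Simultaneously an adversary, who sees only earlier rounds, selects $a'_t\in\mathcal A'$. The learner then observes $a'_t$ and the nodes of a structural causal model, whose expected reward is $r(a_t,a'_t)\in[0,1]$. We write $r_t=r(\cdot,a'_t)$ and $\mathrm{OPT}=\max_{a\in\mathcal A}\sum_tr_t(a)$.

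**Regularity assumptions.** Write $f(d\mid p)=f(p+d)-f(p)$. A function $f$ is *DR-submodular* if $f(d\mid p)\ge f(d\mid q)$ whenever $p\le q$ and $d\ge0$. Each $r(\cdot,a')$ has a monotone DR-submodular extension to $[0,2]^n$ that vanishes at $0$ and has finite one-sided gradients at $0$ and at $\mathbf 2=(2,\dots,2)$. The extension is used only to define curvature, and the learner cannot evaluate it outside $\mathcal A$. Splitting $d$ into small coordinate steps gives
$$\langle\nabla r_t(\mathbf 2),d\rangle\le r_t(d\mid p)\le\langle\nabla r_t(0),d\rangle\qquad(p,d\ge0,\ p+d\le\mathbf 2).\tag{3}$$

**Game curvature.** The average curvature $c_{avg}$ and the worst-case curvature $c_{wc}$ are the least $c,C\in[0,1]$ for which, coordinatewise,
$$\sum_t\nabla r_t(\mathbf 2)\ge(1-c)\sum_t\nabla r_t(0),\qquad \nabla r_t(\mathbf 2)\ge(1-C)\nabla r_t(0)\quad\text{for all }t.$$
In particular $c_{avg}\le c_{wc}$.

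## 3 Related Work

**Curvature.** The factor $1/(1+c)$ goes back to Conforti and Cornuéjols (1984), and to Vetta (2002) for equilibria. Sviridenko et al. (2017) show that $1-c/e$ is optimal offline with unrestricted value queries. Harvey et al. (2020) attain $1-c_{avg}/e-\epsilon$ online when the whole reward function is revealed after each round. For rewards learned from feasible plays, the two-curvature guarantee $\alpha_{\rm D}$ is due to Sessa et al. (2021).

**Feasible queries.** Pedramfar et al. (2023) conjectured that $1/2$ is optimal when queries must stay in a feasible set that need not contain the origin. The preprint *The Origin Matters* (arXiv:2612.41940) studies optimal factors under feasible queries on continuous domains, including objectives of bounded curvature. Hardness for a single objective corresponds to $c=C$, and we claim no novelty for the values on that diagonal. For $c<C$ our thresholds lie strictly below the offline ones, so they cannot follow from offline hardness.

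**Techniques.** Our algorithm uses the exponentially weighted subsampling of non-oblivious local search (Filmus and Ward, 2014; Zhang et al., 2022). Zhang et al. (2024) interpolate toward a fixed feasible point for non-monotone objectives. Within one phase, our lower bound hides a planted solution in the manner of Nemhauser and Wolsey (1978) and Vondrák (2013). Kapralov et al. (2013) combine offline hardness with elimination in stages for online welfare maximization. The passage from query hardness to computational hardness through list decoding is due to Dobzinski and Vondrák (2012).

## 4 Method

This section describes Anchored CBO-MW (A-CBO-MW), the algorithm that matches our lower bound.

### 4.1 Optimistic reward estimates

We access the causal model only through the following property.

**Assumption 1 (Optimistic oracle).** In round $t$ the learner can evaluate a function $U_t:\mathcal A\times\mathcal A'\to[0,1]$ determined by the earlier rounds. Under any strategy of the learner, with probability at least $1-\delta$, we have $U_t\ge r$ for all $t$ and $\sum_t(U_t-r)(a_t,a'_t)\le\mathcal W_T$.

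Sussex et al. (2024, Lemma 2 and Appendix A.1) derive this property for their causal UCB truncated at $1$. In that case $\mathcal W_T$ is the graph-dependent term of their Theorem 1. For known mechanisms one can take $U_t=r$ and $\mathcal W_T=0$.

### 4.2 Anchors and certificates

Average curvature constrains each fixed action. It says little about a changing sequence of actions, because the adversary can place high curvature on whatever the learner currently favors. We therefore fix an *anchor* $b\in\mathcal A$ once and for all. It is arbitrary in the general regime and equals $0$ in the idle regime. For $a\in\mathcal A$ and $I\subseteq[m]$, define the feasible action
$$a[I]=\sum_{i\in I}a_i+\sum_{i\notin I}b_i .$$
Let $I_\tau$ denote a random set that contains each agent independently with probability $\tau$.

The mixing probabilities come from the dual of (1). A *certificate* for $(c,C)$ is a triple $(s,\mu,\nu)\in(0,1]\times\mathbb R_+^2$ with
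$$\kappa\mu+\nu=\xi(s),\qquad s-c\mu-C\nu=\alpha(c,C).\tag{4}$$
In the general regime we also require
$$\mu+(1+C)\nu\ge s-\frac{1-s}c.\tag{5}$$
Lemma 1 shows that certificates exist. Each one defines a measure on $[0,1]$:
$$w(d\tau)=\big(e^{\tau-s}\mathbf 1\{\tau\le s\}+\mu e^{\tau-1}\big)\,d\tau+(1-C)\nu\,\mathrm{Dirac}_0(d\tau).$$
Its mass satisfies $0<|w|\le1-e^{-s}+\xi(s)=s\le1$.

### 4.3 The A-CBO-MW algorithm

Fix $\epsilon\in(0,1/2]$ and the grid $\{(1-\epsilon)^k:0\le k\le\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil\}$. We keep one *copy* for each pair $c\le C$ of grid points, which gives $J=O(\epsilon^{-2}\log^2(1/\epsilon))$ copies. Copy $j$ has a certificate with level $s_j$ and measure $w_j$, and one MW learner per agent. A master MW learner chooses among the copies. An MW learner with $k$ options uses the rate $\sqrt{8\ln k/T}$.

> **Algorithm 1: round $t$ of A-CBO-MW**
>
> 1. For each copy $j$, sample a profile $\tilde a^j_t$, with each agent drawing independently from its MW learner.
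> 2. Form the *proposal* $p^j_t=\tilde a^j_t[I_{s_j}]$. Independently, draw $\tau\sim w_j/|w_j|$ and form the *probe* $h^j_t=\tilde a^j_t[I_\tau]$.
> 3. With probability $1-\epsilon$, play $p^j_t$ for $j$ drawn from the master. Otherwise play $\tilde a^j_{t,i}+h^j_{t,-i}$ for a uniformly random pair $(j,i)$.
> 4. Observe $a'_t$. Give agent $i$ of copy $j$ the payoff $U_t(\hat a+h^j_{t,-i},a'_t)$ for each option $\hat a\in\mathcal A_i$. Give the master the payoff $U_t(p^j_t,a'_t)$ for each $j$.

A round takes at most $J(mK+1)$ oracle calls. Unlike in D-CBO-MW, the agents share random bits.

## 5 Analysis

Our main result is a lower bound. It applies to centralized learners, even if they can query the true reward anywhere on $\mathcal A\times\mathcal A'$ at any time. All proofs are in the appendix.

**Theorem 1.** *Fix a regime, $0<c\le C\le1$ and $\epsilon\in(0,1)$. There are constants $K,T_0,\eta>0$ such that the following holds whenever $T\ge T_0$ and $Q+T\le\eta e^{\eta m}$. For every randomized learner that makes at most $Q$ queries to $r$, there are a noiseless instance and a fixed adversary sequence with $c_{avg}\le c$, $c_{wc}\le C$, and*
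$$\mathrm{OPT}\ge(1-\epsilon)T,\qquad\mathbb E\sum_tr_t(a_t)\le\big(\alpha(c,C)+\epsilon\big)T.$$

The horizon may be exponential in $m$, so allowing an additive regret of $\mathrm{poly}(m)\,T^{1-\Omega(1)}$ does not raise the factor.

The instances have a single reward node. Their mechanism has norm $1$ in the RKHS of the rank-one kernel $r\otimes r$, whose information gain is $O(\log T)$. One kernel evaluation can be simulated by two queries, so the bound also covers learners with black-box access to this kernel.

The construction runs in phases. In each phase a few *planted* options of curvature $c$ are hidden among *decoys* of curvature up to $C$. When the phase ends, the decoys become *stale* and have curvature $c$ from then on, and the planted options are split again. Thus the learner always faces decoys of high curvature, although each option is a decoy only briefly.

A-CBO-MW attains the same threshold.

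**Theorem 2.** *Under Assumption 1, in either regime and against any adaptive adversary, with probability at least $1-2\delta$, A-CBO-MW satisfies*
$$\sum_tr_t(a_t)\ge\big(\alpha(c_{avg},c_{wc})-2\epsilon\big)\mathrm{OPT}-O\Big(\frac{mJ}\epsilon\Big(\mathcal W_T+\sqrt{T\log(mKJ/\delta)}\Big)\Big).$$

For fixed $\epsilon$, the additive term has the same order as in Theorem 2 of Sussex et al. (2024).

**Comparison with D-CBO-MW.** Lemma 1 shows that
$$\alpha_{\rm D}(c,C)\le\alpha^\star(c,C)\le\frac1{1+c},\tag{6}$$
with two equalities if $c=C$ and two strict inequalities if $0<c<C$. A sharper analysis of D-CBO-MW cannot close the first gap.

**Proposition 1.** *Fix a regime, $0<c\le C\le1$, $\epsilon\in(0,1)$ and an integer $k\ge3$. For all large $m$ and $T=m^k$, there is an instance with $c_{avg}\le c$, $c_{wc}\le C$ and $\mathrm{OPT}\ge(1-\epsilon)T$ on which D-CBO-MW, run with $U_t=r$, has expected reward at most $(\alpha_{\rm D}(c,C)+\epsilon)T$.*

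**Comparison with offline optimization.** A learner who knew the adversary's sequence could simulate Algorithm 1 on the constant reward $T^{-1}\sum_tr_t$. Using feasible queries only, it would approach $\alpha(c,c)$, which is $1/(1+c)$ or $1-c/e$. When $0<c<C$, both values exceed $\alpha(c,C)$. Seeing the adversary only after acting therefore costs an efficient learner a constant fraction of the reward. With unlimited computation, the cost is only sublinear regret.

## 6 Computational Considerations for Known Mechanisms

The thresholds do not depend on treating the mechanism as a black box.

**Theorem 3.** *Fix a regime, rationals $0<c\le C\le1$, and $\epsilon\in(0,1)$. There is an explicit family of reward functions, one for each prime $m$, with $K=\mathrm{poly}(m)$, that can be evaluated on $\mathcal A\times\mathcal A'$ in time polynomial in $m$ and the number of bits of precision, and that has the following property.*

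*Let $T=T(m)\ge T_0$ be polynomially bounded. Suppose that for all large primes $m$, a randomized polynomial-time learner has expected reward above $(\alpha(c,C)+\epsilon)T$ on every adversary sequence with $c_{avg}\le c$, $c_{wc}\le C$ and $\mathrm{OPT}\ge(1-\epsilon)T$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

## 7 Conclusion

We determined the optimal approximation factor of efficient submodular ACBO as a function of both game curvatures, with and without idling. The guarantee of D-CBO-MW is tight for that algorithm, and anchoring improves on it whenever $0<c_{avg}<c_{wc}$. Our lower bounds concern the worst case over mechanisms. Particular sparse graphs, or kernels that allow extrapolation to infeasible actions, may admit better factors. We have not optimized the dependence of the additive term on $\epsilon$.

## A Appendix

### A.1 Properties of the threshold

**Lemma 1 (Threshold Lemma).** *Let $0<c\le C\le1$.*

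*(a) Inequality (6) holds, with equalities if $c=C$ and strict inequalities if $c<C$.*

*(b) In either regime, $1-c\le\alpha\le1$ and $\alpha$ is nonincreasing in both arguments. If $c'\le C'\le1$, $\lambda c'\le c\le c'$ and $\lambda C'\le C\le C'$ for some $\lambda\in(0,1]$, then $\alpha(c,C)\le\alpha(c',C')+1-\lambda$.*

*(c) In either regime, a certificate exists.*

*Proof.* (a) Let $g_0=\min\{c,C/(1+C)\}$, so that $\alpha_{\rm D}=1-g_0$. Both $\kappa$ and $1/(1+C)$ are at least $1/2$, so $g+u/2\le g_0$ on $\mathcal P$. Hence
$$V(g,u,1)=1-g-u/e\ge1-g_0,$$
with equality only at $(g_0,0)$. If $c<C$, then $g_0>c/(1+c)$, so $V(g_0,0,0)=g_0/c>1-g_0$. This proves the first inequality and its strictness.

The point $(c/(1+c),0)$ lies in $\mathcal P$, and there $V\equiv1/(1+c)$. This proves the second inequality, and both equalities when $c=C$. If $c<C$, then $(c/(1+c),u)\in\mathcal P$ for some $u>0$. For $0<\zeta<\min\{u\xi(1/3),\,c/(1+c)\}$,
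$$V\Big(\frac c{1+c}-\zeta,u,s\Big)-\frac1{1+c}=\zeta\Big(s-\frac{1-s}c\Big)-u\xi(s).$$
This is negative for $s\le1/3$ because the bracket is negative, and for $s\ge1/3$ by the choice of $\zeta$.

(b) The bounds follow from (a) and (2). As $c$ and $C$ increase, $\mathcal P$ grows and $V$ does not increase, which gives monotonicity. If $(g,u)$ is optimal for $(c',C')$, then $\lambda(g,u)$ is feasible for $(c,C)$ and $\lambda g/c\le g/c'$. So for each $s$ the objective rises by at most $(1-\lambda)(g+u/e)\le1-\lambda$.

(c) In the idle regime take $s=1$, and let $(\mu,\nu)$ be the better of $(1/(e-1),0)$ and $(0,1/e)$.

In the general regime, first let $c<C$. The function
$$V=s-\Big(s-\frac{1-s}c\Big)g-\xi(s)u$$
is affine in $(g,u)$ and concave in $s$, so it has a saddle point $(g^*,u^*,s)$. Here $s=V(0,0,s)\ge\alpha^\star>0$. Apply linear programming duality to the minimization over $\mathcal P$ at this $s$. It gives $\mu,\nu\ge0$ that satisfy (5), $s-c\mu-C\nu=\alpha^\star$ and $\kappa\mu+\nu\ge\xi(s)$. If $u^*=0$, then $\alpha^\star=\max\{g^*/c,1-g^*\}\ge1/(1+c)$, contradicting (a). So $u^*>0$, and complementary slackness gives $\kappa\mu+\nu=\xi(s)$.

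If $c=C$, the intermediate value theorem gives $s\in(0,1)$ with $(1+c)\xi(s)=s-(1-s)/c$. Take $\mu=0$ and $\nu=\xi(s)$. Then (5) holds and $s-c\nu=1/(1+c)$. ∎

### A.2 Proof of Theorem 1

We first construct the reward of one phase. Its arguments $x,y,z\ge0$ will be the masses of planted, decoy and stale options. For $0<\theta\le1/2$, let $\chi(x)=x^2$ and $\psi(x)=e^{-x}$ on $[0,\theta]$, and continue both along their tangent lines for $x\ge\theta$. Define
$$\begin{aligned}F(x,y,z)={}&(1-g-u)x+(1-2g-u)y+\frac{1-c}c\,gz\\&+g\big[1-\chi(x)-(1-x)_+(1-y-z)_+\big]\\&+u\big[1-\psi(x)/e-\psi(x)_+(e^{-y}-1/e)_+\big].\end{aligned}$$

**Lemma 2 (Hard Reward Lemma).** *Suppose $(1+2\theta)(g,u)\in\mathcal P$.*

*(a) $F$ is monotone and DR-submodular, with $F(0)=0$ and $\nabla F(0)=(1,\,1-g,\,g/c)$. In particular $F\le x+y+z$.*

*(b) If $x\ge2$, then $\nabla F\ge\big(1-c,\ (1-C)(1-g),\ (1-c)g/c\big)$.*

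*(c) $F(1,0,0)\ge1-\theta$.*

*(d) Let $x\le\theta$. If $x+y+z=1$, or if $g=0$ and $x+y\le1$, then $F(x,y,z)=V(g,u,x+y)$.*

*Proof.* The terms $-\chi$ and $-\psi$ are concave in one variable, hence DR-submodular. Each product term has the form $-A(x)B(y+z)$ or $-A(x)B(y)$, where $A$ and $B$ are nonnegative, nonincreasing and convex. A coordinate increment of such a term is a product of nonnegative nonincreasing functions. So $F$ is DR-submodular. Its value and gradient at $0$ follow by substitution.

For $x>1+\theta$ both products vanish and $F$ is affine. There $\partial_zF=(1-c)g/c$, and
$$\partial_xF=1-(1+2\theta)g-(1-e^{-1-\theta})u\ge1-(1+2\theta)(g+\kappa u)\ge1-c,$$
$$\partial_yF=1-2g-u=(1-C)(1-g)+\big[C-(1+C)g-u\big]\ge(1-C)(1-g).$$
This proves (b). By DR-submodularity, every increment of $F$ dominates an increment in this region, so $F$ is monotone. The bound $F\le x+y+z$ follows as in (3), since $g\le c$.

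For (c), the last display gives $2g+u\le1$. Therefore
$$F(1,0,0)=1-g\chi(1)-u\psi(1)\ge1-\theta(2g+u)\ge1-\theta.$$

For (d), put $s=x+y$. The bracket multiplying $u$ equals $1-e^{-s}$. If $x+y+z=1$, the bracket multiplying $g$ equals $1-x^2-(1-x)x=1-x$. In both cases
$$F=(1-2g-u)s+\frac{1-c}c\,g(1-s)+g+u(1-e^{-s})=V(g,u,s).\qquad∎$$

**Parameters.** Fix a rational $0<\theta\le\epsilon/6$. Let $(g^*,u^*)$ attain $\alpha=\alpha(c,C)$, with $g^*=0$ in the idle regime. Choose rationals $g,u$ with
$$(1-3\theta)(g^*,u^*)\le(g,u)\le(g^*,u^*)/(1+2\theta).$$
Then Lemma 2 applies, and
$$\max_sV(g,u,s)\le\alpha+3\theta(g^*+u^*/e)\le\alpha+3\theta.\tag{7}$$
Let $M=\lceil1/(c\theta)\rceil$, $T_0=M/\theta$ and $L=\lfloor(1-\theta)T/M\rfloor$. There are $M$ phases of $L$ rounds each. They are followed by $T-ML\in[\theta T,2\theta T]$ *closing rounds*. Note that $L\le c\theta T$.

**The instance.** Let $\Sigma$ be an alphabet of size $\lceil2/\theta\rceil$. Each agent has one coordinate, and the corresponding one-hot option, for every $\rho\in\Sigma^M$. In the idle regime it also has the option $0$. The instance depends on secret words $\sigma^1,\dots,\sigma^M\in\Sigma^m$.

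An adversary action of *index* $j$ is a tuple $(j,\tilde\sigma^1,\dots,\tilde\sigma^{j-1})$ with $\tilde\sigma^l\in\Sigma^m$. Under this action, option $\rho$ of agent $i$ is

- *stale* if $\rho_l\ne\tilde\sigma^l_i$ for some $l<j$;
- *planted* if it is not stale and $\rho_j=\sigma^j_i$;
- a *decoy* otherwise.

For $a\in[0,2]^n$, let $x,y,z$ be the sums of its planted, decoy and stale coordinates, each divided by $m$. The reward is $F(x,y,z)$. One further adversary action has reward $\|a\|_1/m$. Composition with a nonnegative linear map preserves monotonicity and DR-submodularity. By Lemma 2(a), all rewards lie in $[0,1]$ on $\mathcal A$.

The adversary plays $(j,\sigma^1,\dots,\sigma^{j-1})$ throughout phase $j$. It plays the linear reward in the closing rounds.

**Curvature.** Every agent has a planted option, so $x\ge2$ at $a=\mathbf 2$. Lemma 2(a,b) then gives $c_{wc}\le C$.

For a fixed coordinate, consider $m[\partial r_t(\mathbf 2)-(1-c)\partial r_t(0)]$. This quantity is nonnegative when the option is planted or stale, at least $-1$ when it is a decoy, and equal to $c$ in a closing round. An option is a decoy in at most one phase, namely the first in which it disagrees with the secret. The sum over $t$ is therefore at least $c\theta T-L\ge0$, so $c_{avg}\le c$.

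**The optimum.** The options $(\sigma^1_i,\dots,\sigma^M_i)$ are planted in every phase. Lemma 2(c) gives $\mathrm{OPT}\ge(1-\theta)T$.

**The learner's reward.** Call $a\in\mathcal A$ a *$j$-hit* if more than $\theta m$ agents $i$ use an option with $\rho_j=\sigma^j_i$. Suppose $a$ is not a $j$-hit and $a'$ has index $j$. Then Lemma 2(d) gives
$$r(a,a')=V(g,u,s),\tag{8}$$
where $s$ is the fraction of agents using an option that is neither stale nor idle. This fraction is determined by $(a,a')$ alone. Combining (7) and (8), and counting the closing rounds, we get
$$\mathbb E\sum_tr_t(a_t)\le(\alpha+5\theta)T+L\sum_{j=1}^M\Pr(\text{a }j\text{-hit is played in phase }j).\tag{9}$$

Now draw the secrets independently and uniformly. By Hoeffding's inequality, a fixed action is a $j$-hit with probability at most $e^{-\eta m}$, where $\eta=\theta^2/2$.

Fix $j$, the other secrets and the learner's random bits. Consider a reference run in which all rewards and queries of index $j$ are answered by (8). Stop it at the end of phase $j$, or earlier if it attempts more than $Q$ queries. This run does not depend on $\sigma^j$. The true run agrees with it through phase $j$ unless the reference run queries or plays a $j$-hit.

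By a union bound, each probability in (9) is at most $(Q+T)e^{-\eta m}\le\theta$. The expected reward is therefore at most $(\alpha+6\theta)T$. The same bound holds for some fixed choice of secrets. ∎

### A.3 Proof of Theorem 2

We start with a deterministic inequality. Fix profiles $\tilde a_1,\dots,\tilde a_T\in\mathcal A$ and an action $o$ that attains $\mathrm{OPT}$. With $h=\tilde a_t[I_\tau]$, and with expectations over $I_\tau$ only, define
$$v(\tau)=\sum_t\mathbb E\,r_t(h),\qquad D(\tau)=\sum_{t,i}\mathbb E\big[r_t(o_i+h_{-i})-r_t(\tilde a_{t,i}+h_{-i})\big].$$

**Lemma 3 (Anchor Lemma).** *Suppose $c_{avg}\le c$ and $c_{wc}\le C$. Let $(s,\mu,\nu)$ be a certificate for $(c,C)$ with measure $w$. Then*
$$v(s)\ge\alpha(c,C)\,\mathrm{OPT}-\int D\,dw.$$

*Proof.* Define
$$\Lambda=\sum_tr_t(\tilde a_t\mid o),\qquad\ell=\sum_t\langle\nabla r_t(\mathbf 2),b\rangle,\qquad B(\tau)=\sum_{t,i}\mathbb E\,r_t\Big(b_i\ \Big|\sum_{k\notin I_\tau\cup\{i\}}b_k\Big).$$
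Put $\pi=B-\ell$ and $\bar\pi=\int_0^1\pi$.

*Step 1: the anchor.* By DR-submodularity, $\pi$ is nondecreasing. Since $b$ is the same in all rounds, (3) and the average curvature give $(1-c)B\le\ell\le B$. Also, $-B$ is the derivative of $\sum_t\mathbb E\,r_t(\sum_{k\notin I_\tau}b_k)$, which goes from $v(0)$ at $\tau=0$ to $0$ at $\tau=1$. Hence
$$\pi\ge0,\qquad\ell\ge\frac{1-c}c\,\pi,\qquad v(0)=\ell+\bar\pi.\tag{10}$$

*Step 2: a differential inequality.* Differentiating the multilinear expression for $v$ gives
$$v'(\tau)=\sum_{t,i}\mathbb E\big[r_t(\tilde a_{t,i}+h_{-i})-r_t(b_i+h_{-i})\big].$$
It follows that
$$v'+D=\sum_{t,i}\mathbb E\,r_t(o_i\mid h_{-i})-\sum_{t,i}\mathbb E\,r_t(b_i\mid h_{-i}).$$
The second sum is at most $B$. For the first, DR-submodularity and telescoping give
$$\sum_ir_t(o_i\mid h_{-i})\ge r_t(o+h)-r_t(h).\tag{11}$$
By DR-submodularity and (3), we also have
$$r_t(o+h)\ge r_t(o)+\sum_{i\in I_\tau}r_t\Big(\tilde a_{t,i}\ \Big|\ o+\sum_{k<i}\tilde a_{t,k}\Big)+\sum_{i\notin I_\tau}\langle\nabla r_t(\mathbf 2),b_i\rangle.$$
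Summed over $t$, the right side has expectation $\mathrm{OPT}+\tau\Lambda+(1-\tau)\ell$. Therefore
$$v'+v\ge\mathrm{OPT}+\tau(\Lambda-\ell)-\pi-D.$$
Multiply by $e^{\tau-q}$, integrate over $[0,q]$ and use (10). For every $q\in[0,1]$,
$$v(q)\ge(1-e^{-q})\mathrm{OPT}+\xi(q)\Lambda+(1-q)\ell+e^{-q}\bar\pi-\int_0^qe^{\tau-q}(\pi+D)\,d\tau.\tag{12}$$

*Step 3: two lower bounds on $\Lambda$.* The action $o$ is also fixed, so (3) and the average curvature give $\sum_tr_t(o\mid\tilde a_t)\ge(1-c)\mathrm{OPT}$. Equivalently, $\Lambda\ge v(1)-c\,\mathrm{OPT}$. Inserting (12) at $q=1$ yields
$$\kappa\Lambda\ge(\kappa-c)\mathrm{OPT}+e^{-1}\bar\pi-\int_0^1e^{\tau-1}(\pi+D)\,d\tau.\tag{13}$$
By (3) and the worst-case curvature,
$$\Lambda\ge(1-C)\sum_{t,i}r_t(\tilde a_{t,i}\mid b_{-i})=(1-C)\Big[\sum_{t,i}r_t(o_i\mid b_{-i})-D(0)\Big].$$
By (11) at $h=b$ and by (3), the last sum is at least $\mathrm{OPT}+\ell-v(0)$. Thus
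$$\Lambda\ge(1-C)\big[\mathrm{OPT}-\bar\pi-D(0)\big].\tag{14}$$

*Step 4: combining the bounds.* Take $q=s$ in (12) and write $\xi(s)\Lambda=\mu\cdot\kappa\Lambda+\nu\Lambda$. Apply (13) and (14). By (4), the coefficient of $\mathrm{OPT}$ is
$$1-e^{-s}+\mu(\kappa-c)+\nu(1-C)=\alpha.$$
We obtain
$$v(s)+\int D\,dw\ge\alpha\,\mathrm{OPT}+(1-s)\ell+\int_0^1\omega\pi,\tag{15}$$
where
$$\omega(\tau)=e^{-s}-e^{\tau-s}\mathbf 1\{\tau\le s\}-\mu(e^{\tau-1}-e^{-1})-(1-C)\nu.$$
In the idle regime $b=0$, so $\ell=\pi=0$ and we are done.

In the general regime, $\omega\le0$ on $[0,s]$. On $(s,1]$ we have $\omega\ge e^{-s}-\kappa\mu-\nu=1-s\ge0$. Since $\pi$ is nondecreasing, $\int\omega\pi\ge\pi(s)\int\omega$. Using $e^{-s}=\kappa\mu+\nu+1-s$,
$$\int_0^1\omega=2e^{-s}-1-(2\kappa-1)\mu-(1-C)\nu=1-2s+\mu+(1+C)\nu.$$
By (10), the last two terms of (15) therefore sum to at least
$$\pi(s)\Big[\frac{1-s}c-s+\mu+(1+C)\nu\Big],$$
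which is nonnegative by (5). ∎

We now prove the theorem. Write $U_t(a)$ for $U_t(a,a'_t)$, and put $e_t=|U_t-r_t|$ and $\Gamma=\sqrt{T\log(mKJ/\delta)}$. Let $q_t$ be the master's distribution.

We use the following bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For any payoffs in $[0,1]$, the total payoff of MW with $k$ options, averaged under its own distributions, is at least that of the best option minus $\sqrt{(T/2)\ln k}$.

Given the past, the draws of round $t$ are independent of $a'_t$, and $h^j_{t,-i}$ is independent of $\tilde a^j_{t,i}$. Apply the MW bound and the Azuma–Hoeffding inequality, with a union bound over $O(JmK)$ martingales that have bounded increments. With probability at least $1-\delta$, the following hold for all $j$, $i$ and $\hat a\in\mathcal A_i$.

1. $\sum_t[U_t(\hat a+h^j_{t,-i})-U_t(\tilde a^j_{t,i}+h^j_{t,-i})]\le O(\Gamma)$.
2. The sums $\sum_tr_t(p^j_t)$ and $\sum_t[r_t(\hat a+h^j_{t,-i})-r_t(\tilde a^j_{t,i}+h^j_{t,-i})]$ change by $O(\Gamma)$ when each summand is averaged over that round's draws in step 2 of Algorithm 1.
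3. $\sum_tr_t(a_t)\ge(1-\epsilon)\sum_{t,j}q_t(j)r_t(p^j_t)-O(\Gamma)$.
4. $(1-\epsilon)\sum_{t,j}q_t(j)e_t(p^j_t)+\frac\epsilon{Jm}\sum_{t,j,i}e_t(\tilde a^j_{t,i}+h^j_{t,-i})\le\sum_te_t(a_t)+O(\Gamma)$.

Intersect this event with the event of Assumption 1. Let $v_j$ and $D_j$ be the functions defined above for the profiles $\tilde a^j_t$.

Apply items 1 and 2 with $\hat a=o_i$, and use $r_t\le U_t$ and $|w_j|\le1$. Together with item 4, this gives
$$\int D_j\,dw_j\le O(m\Gamma)+\sum_{t,i}e_t(\tilde a^j_{t,i}+h^j_{t,-i})=O\Big(\frac{mJ}\epsilon(\mathcal W_T+\Gamma)\Big).$$
Items 2–4 and the master's MW bound give, for every $j$,
$$\sum_tr_t(a_t)\ge(1-\epsilon)\sum_tU_t(p^j_t)-\mathcal W_T-O(\Gamma)\ge(1-\epsilon)v_j(s_j)-\mathcal W_T-O(\Gamma).$$

Choose the copy whose pair $(c',C')$ is $(c_{avg},c_{wc})$ rounded up to the grid. If $c_{avg}$ is below the smallest grid point, then $\alpha(c',C')\ge1-c'\ge1-\epsilon$. Otherwise Lemma 1(b) applies with $\lambda=1-\epsilon$. In both cases $\alpha(c',C')\ge\alpha(c_{avg},c_{wc})-\epsilon$. Lemma 3 for this copy, combined with the two displays above, proves the theorem. ∎

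### A.4 Proof of Proposition 1

With $U_t=r$, agent $i$ of D-CBO-MW runs MW on the payoffs $\hat a\mapsto r_t(\hat a+a_{t,-i})$, at rate $\lambda=\sqrt{8\ln K/T}$.

Use the options and schedule of Appendix A.2 with arbitrary secrets. Set $u=0$ and $g=g_0/(1+2\theta)$, where $g_0=1-\alpha_{\rm D}\le1/2$. Change the rewards within each phase as follows. The first $\lceil\theta L\rceil$ *opening rounds* have reward $x+y$. The remaining *main rounds* have reward $F(x,y,0)$.

Opening rewards are linear, and stale options now have zero gradient during the phases. So the earlier arguments again give $c_{avg}\le c$, $c_{wc}\le C$ and $\mathrm{OPT}\ge(1-\theta)T$.

Call an option *live* if it is planted or a decoy. Call a main round *bad* if the played action has $x+y<1$ or $x>\theta-1/m$. We use three facts.

- In a main round that is not bad, Lemma 2(d) shows that every live option receives payoff $1-g$. By monotonicity, the other options receive at most $1-g$.
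- In an opening round, live options receive exactly $1/m$ more than the others.
- The set of live options shrinks from one phase to the next.

By induction, up to the first bad round all live options of an agent have the same weight, and this weight is maximal. In a main round, every other option has a weight smaller by a factor of at least $e^{\lambda\theta L/m}$. Also, each agent independently draws a planted option with probability at most $\theta/2$. For large $m$, the probability that some round is bad is therefore at most
$$T\Big(mKe^{-\lambda\theta L/m}+e^{-2m(\theta/2-1/m)^2}\Big).$$
This tends to $0$, because $\lambda L/m=\Omega(\sqrt m)$ and $T=m^k$.

The opening and closing rounds number at most $3\theta T+M$, and $1-g\le\alpha_{\rm D}+\theta$. The expected reward is thus at most $(\alpha_{\rm D}+4\theta+o(1))T$. ∎

### A.5 Proof of Theorem 3

We use two published results.

- **List decoding** (Guruswami and Sudan, 1999). Given a function $\mathbb F_m\to\mathbb F_m$, one can list in polynomial time all polynomials of degree at most $d$ that agree with it at more than $\sqrt{dm}$ points.
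- **Isolation** (Valiant and Vazirani, 1986). There is a randomized polynomial-time map that sends unsatisfiable formulas to unsatisfiable formulas. It sends a satisfiable formula to a uniquely satisfiable one with inverse-polynomial probability.

**The instance.** Use Appendix A.2 with $\Sigma=\mathbb F_m$, and let $d=\lfloor\theta^2m\rfloor$. Let $\Phi$ be the set of uniquely satisfiable Boolean formulas of length at most $d$. For $\varphi\in\Phi$, read its satisfying assignment as the coefficients of a polynomial of degree less than $d$. Let $\sigma(\varphi)\in\Sigma^m$ be the table of values of this polynomial.

An adversary action of index $j$ is now a tuple $(j,\tilde\sigma^1,\dots,\tilde\sigma^{j-1},\varphi)$ with $\varphi\in\Phi$. Its reward is defined as before, with $\sigma(\varphi)$ in place of $\sigma^j$. The function $r$ has no hidden parameter.

**Evaluation.** To compute $r(a,a')$, list-decode the word formed by the agents' $j$th symbols, using $0$ for idle agents. Test each candidate against $\varphi$. If one encodes the satisfying assignment, compute $x,y,z$ and evaluate $F$. Otherwise $a$ is not a $j$-hit, because $\sqrt{dm}\le\theta m$, and (8) gives the reward. All parameters are rational, so either value can be computed in time polynomial in $m$ and the precision.

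**The reduction.** Any formulas $\varphi^1,\dots,\varphi^M\in\Phi$ define an adversary sequence with $\sigma^j=\sigma(\varphi^j)$. The curvature bounds, the bound on $\mathrm{OPT}$ and inequality (9) all hold for this sequence.

Suppose a learner as in the theorem exists, and fix a large prime $m$. Try to choose $\varphi^1,\varphi^2,\dots$ in turn so that the learner plays a $j$-hit in phase $j$ with probability at most $\theta$. This probability depends only on $\varphi^1,\dots,\varphi^j$. If all $M$ choices succeeded, (9) would bound the expected reward by $(\alpha+6\theta)T$, a contradiction. So there are an index $j$ and a prefix $\varphi^1,\dots,\varphi^{j-1}$ such that, for every $\varphi^j\in\Phi$, the probability exceeds $\theta$.

Take $m$, $T$, this prefix and its words as advice. Given a formula $\varphi$ of length at most $d$, simulate the learner through phase $j$ with $\varphi^j=\varphi$. Enforce the learner's time bound, and supply rewards by the evaluation procedure above. List-decode the $j$th symbols of each action played, and accept if a satisfying assignment of $\varphi$ appears.

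This procedure never accepts an unsatisfiable formula. It accepts a uniquely satisfiable one with probability greater than $\theta$. By Bertrand's postulate, every input length is served by a prime $m$ of linear size. Isolation, repetition and fixing the random bits then give polynomial-size circuits for SAT. ∎
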